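# Identifying and Estimating the Terms of a Smooth Kolmogorov Superposition

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Coppejans (2000) models a regression function as $\sum_{k=1}^{K} g_k(\phi_{1,k}(x_1)+\cdots+\phi_{d,k}(x_d))$ with $K=2d+1$, and estimates the sum at the one-dimensional rate. This paper shows that the separate terms can be recovered, however large $K$ is relative to $d$. Suppose that the inner functions are continuously differentiable and that, almost everywhere, each inner sum varies with at least three regressors and no two have proportional gradients once a regressor is deleted. Suppose also that no $g_k$ is an exponential polynomial on any interval. Then the least number of terms is identified, the inner sums are identified up to order, location and scale, and the $g_k$ are identified up to exact concurvity. When $d\ge4$ and the inner functions are twice continuously differentiable with positive slopes, the dependence of the terms on the regression function is Lipschitz in $L_2$ at the true model, over parameter sets compact in $C^1$. If all the functions also have $q=2$ or $3$ continuous derivatives, then $O((\log n)^2)$ convex quadratic programs estimate them at the rate $n^{-q/(2q+1)}$. This rate holds at each fixed model, under standard sampling conditions, and for the $g_k$ it holds away from the ends of their ranges.

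KEY WORDS: Curse of Dimensionality, Identification, Kolmogorov Superposition, Nonparametric Regression, B-splines.

## 1 Introduction

An economist who fits a structured regression usually wants to read its parts. An index tells how the regressors substitute for one another, and the function applied to it tells how the outcome responds. Such a reading is justified only if the regression function determines the parts, and it is useful only if a small error in the former produces a small error in the latter.

To fix ideas, let $I=[0,1]$, $y_i=f(x_i)+\epsilon_i$, $x_i\in I^d$, and

$$f(x)=\sum_{k=1}^{K}g_k(\Phi_k(x)),\qquad \Phi_k(x)=\sum_{j=1}^{d}\phi_{j,k}(x_j). \tag{1}$$

We call $\Phi_k$ an *index*. Throughout, the inner functions $\phi_{j,k}$ are continuously differentiable and the outer functions $g_k$ are continuous. The Lin-Supe model of Coppejans (2000) has $K=2d+1$ and $\phi_{j,k}=\lambda_{j,k}\phi_k$. It is patterned on Kolmogorov's (1957) representation of continuous functions, and (1) is now also known as a shallow Kolmogorov–Arnold network. Coppejans obtains the one-dimensional rate for the global least squares estimator of $f$. His theorem does not concern the individual terms, and it does not say how the global minimum can be found.

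For $K=1$, the terms are identified and estimated by Horowitz (2001) and Horowitz and Mammen (2007). For linear indices, (1) is projection pursuit, where uniqueness is studied by Diaconis and Shahshahani (1984) and Yuan (2011). Two recent preprints allow several nonlinear indices. The first (arXiv:2612.09318) gives sufficient conditions for analytic models with $d\ge2K+2$. The second (arXiv:2612.38050) has results for $d\ge2K$ and for two terms. We know of no result for nonlinear indices that reaches $K=2d+1$.

There is reason to doubt that one exists. Kolmogorov's theorem holds with Lipschitz inner functions (Fridman, 1967), so every function of the form (1) has a second representation whose indices have nothing to do with the first. We show that one continuous derivative removes this ambiguity, apart from an explicit class of outer functions.

An *exponential polynomial* is a real function that is a finite linear combination of functions $t^me^{\mu t}$, with $m\ge0$ an integer and $\mu$ complex. Equivalently, it solves a nontrivial homogeneous linear differential equation with constant coefficients. A *box* is a nonempty product of open intervals.

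THEOREM 1 Suppose that $\sum_{k=1}^{m}g_k(\Phi_k(x))=0$ on a box $B$, and that $\nabla\Phi_1$ has at least three nonzero coordinates at some point of $B$. Then at least one of the following holds.

(a) On some box in $B$, $\Phi_k=c\,\Phi_1+c'$ for some $k\neq1$ and constants $c\ne0$ and $c'$.

(b) The function $g_1$ is an exponential polynomial on some open interval in $\Phi_1(B)$.

Thus a term that is nowhere an exponential polynomial can be cancelled only with the help of a term that has the same index. There is no restriction on the number of other terms, and they may be degenerate in any way.

The idea of the proof is to hold one regressor fixed. The identity then becomes a linear relation among functions of the remaining partial indices, and these relations form a space of finite dimension. Changing the fixed regressor leaves the partial indices as they were and translates the outer functions. A function whose translates stay in a space of finite dimension is an exponential polynomial.

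Section 2 proves Theorem 1 and derives identification. Section 3 shows that the inverse problem is well posed and constructs the estimator. The last section discusses the limits of the results.

## 2 Identification

We begin with linear relations among functions of given indices. That these form a space of finite dimension is classical for smooth webs (Blaschke and Bol, 1938). The compactness argument below comes from the theory of additive models (Breiman and Friedman, 1985), and related results for linear superpositions are in Vitushkin and Henkin (1967). We need a version that allows weights and some tangency.

Let $W\subset\Re^\nu$, $\nu\ge2$, be bounded and open. Let $w_1,\ldots,w_m$ be $C^1$ functions with nonvanishing gradients near $\overline W$, and let $p_i$ be continuous vector-valued functions on $\overline W$. Given bounded open intervals $T_i$, put

$$\Omega=\{x\in W: w_i(x)\in T_i \text{ for all } i\},\qquad Sh=\sum_{i=1}^m p_i\cdot h_i(w_i),$$

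where $h_i\in L_2(T_i)$ has as many coordinates as $p_i$. By the coarea formula, $S$ is a bounded operator into $L_2(\Omega)$.

LEMMA 1 Suppose that

(i) $\int_\Omega|p_i\cdot h_i(w_i)|^2\ge c\int_{T_i}|h_i|^2$ for some $c>0$ and all $i$ and $h_i$;

(ii) for $i\ne l$, the set $Z_{il}\subset\overline W$ on which $\nabla w_i$ and $\nabla w_l$ are linearly dependent has surface measure zero in every level set of $w_i$.

Then $\ker S$ has finite dimension, and $\operatorname{dist}(h,\ker S)\le C\|Sh\|$ for some constant $C$.

**Proof** Fix $i\ne l$ and consider the bilinear form $\int_\Omega(p_i\cdot h_i(w_i))(p_l\cdot h_l(w_l))$. Let $Z^\varepsilon$ be the set of points of $\overline W$ within distance $\varepsilon$ of $Z_{il}$.

Off $Z^\varepsilon$, the map $(w_i,w_l)$ has rank two on a compact set, so it carries Lebesgue measure to a measure with bounded density. This part of the form has a bounded kernel and is therefore compact.

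By the Cauchy–Schwarz inequality, the remaining part has norm at most $C\sigma(\varepsilon)^{1/2}$, where $\sigma(\varepsilon)$ is the supremum over $t$ of the surface measure of $Z^\varepsilon\cap\{w_i=t\}$. We have $\sigma(\varepsilon)\to0$. To see this, take $\varepsilon_n\to0$ and $t_n\to t$, and use finitely many charts in which $w_i$ is a coordinate. The section of $Z^{\varepsilon_n}$ at $t_n$ eventually lies in any given open neighborhood of the section of $Z_{il}$ at $t$, and the latter section is null.

Hence the off-diagonal blocks of $S^*S$ are compact. Its diagonal blocks are invertible by (i). So $S^*S$ is a Fredholm operator, which gives both claims. □

Condition (i) will usually be checked as follows. Suppose that the coordinates of $p_i$ are linearly independent on every nonempty relatively open piece of every level set of $w_i$, and that

$$\text{for each } t\in\overline T_i \text{ there is an } x\in W \text{ with } w_i(x)=t \text{ and } w_l(x)\in T_l \text{ for all } l\ne i. \tag{2}$$

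Take a small chart around such an $x$ in which $w_i$ is a coordinate. The Gram matrix of $p_i$ along the level set is positive definite at $t$, and so uniformly at nearby levels. Finitely many of these neighborhoods cover $\overline T_i$, and (i) follows.

LEMMA 2 Suppose that the gradients of the $w_i$ at $x^0$ are nonzero and pairwise linearly independent, and that the $p_i$ have the independence property just stated. Then there are arbitrarily small neighborhoods $\Omega$ of $x^0$, with $T_i=w_i(\Omega)$, for which $\ker S$ has finite dimension.

**Proof** We may take $x^0=0$, $w_i(0)=0$, and $n_i=\nabla w_i(0)$ of unit length. Choose $\beta\in(1,2)$ with $\beta|n_i\cdot n_l|<1$ for all $i\ne l$. Let $W$ be the ball of radius $2\delta$ and let $T_i=(-\delta,\delta)$. On the segment $\{\tau n_i:|\tau|\le\beta\delta\}$ we have $w_l=\tau\, n_i\cdot n_l+o(\delta)$ for every $l$. For small $\delta$, this gives (2), and the sets $Z_{il}$ are empty. Now apply Lemma 1. □

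The next lemma is a local form of a classical fact (Anselone and Korevaar, 1964).

LEMMA 3 Let $g$ be continuous. If the restrictions of $g(\cdot+\tau)$, $|\tau|<\tau_0$, to an open interval $T$ lie in a space $V$ of finite dimension $r$, then $g$ is an exponential polynomial on $T$.

**Proof** Let $\eta$ be a smooth mollifier supported in $(-\tau_0,\tau_0)$. Each derivative $(g*\eta)^{(i)}=g*\eta^{(i)}$ restricts to an element of $V$. Hence $\sum_{i=0}^r c_i(g*\eta)^{(i)}=0$ on $T$ for some unit vector $c$. Let the support of $\eta$ shrink, and pass to a convergent subsequence of the vectors $c$. Then $g$ solves the limiting equation as a distribution, and so is an exponential polynomial. □

**Proof of Theorem 1** We use the following observation repeatedly. Given finitely many continuous functions on a box, there is a smaller box on which each is either identically zero or never zero.

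*Step 1.* Shrink $B$ and relabel the regressors so that the first three partial derivatives of $\Phi_1$ never vanish. Write $x=(s,z)$ with $s=x_1$, and

$$\Phi_k(x)=u_k(s)+\Psi_k(z).$$

Shrink again so that each $\nabla\Psi_k$ vanishes everywhere or nowhere, and each pair of these gradients is dependent everywhere or nowhere. The nonconstant $\Psi_k$ then fall into classes with parallel gradients. Locally, the members of a class are functions of one representative $w_i$, and the representatives have pairwise independent gradients. Take $w_1=\Psi_1$ and call its class $\mathcal C$.

For $k\in\mathcal C$ we have $\nabla\Psi_k=c(z)\nabla\Psi_1$ with $c(z)\ne0$. The $x_2$ coordinate of this equation shows that $c$ depends only on $x_2$, and the $x_3$ coordinate shows that it depends only on $x_3$. So $c$ is constant. After affine changes in the arguments of the $g_k$, we may assume that $\Psi_k=\Psi_1$ for all $k\in\mathcal C$. Put

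$$F(s,t)=\sum_{k\in\mathcal C}g_k(u_k(s)+t).$$

For fixed $s$, the identity says that $F(s,w_1)$, plus a constant, plus functions of the other $w_i$, is zero. Apply Lemma 2 with $p_i=1$. The $w_i$ do not depend on $s$, so there is an interval $T$ on which all the functions $F(s,\cdot)$ lie in one space of finite dimension. Thus

$$\sum_{k\in\mathcal C}g_k(u_k(s)+t)=a(s)\cdot v(t) \tag{3}$$

for some continuous vector-valued functions $a$ and $v$.

*Step 2.* Shrink the interval for $s$ so that each $u_k'$ and each $u_k'-u_l'$ vanishes everywhere or nowhere. If $u_k'=u_1'$ for some $k\ne1$ in $\mathcal C$, then (a) holds. Otherwise, merge the terms with equal $u_k'$ and move those with $u_k'=0$ to the right side of (3). Neither operation affects the first term.

Next, pass to a subinterval on which the span of the coordinates of $a$ has the least possible dimension, and replace these coordinates by a basis of the span. They are now independent on every subinterval.

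In the $(s,t)$ plane, the functions $u_k(s)+t$ and $t$ have pairwise independent gradients. Lemma 2 therefore applies to (3), with weight $1$ for each $u_k(s)+t$ and weight $a(s)$ for $t$. Near an interior point, (3) remains true if every $g_k$ and $v$ is translated by the same small $\tau$. So the small translates of $g_1$, restricted to some interval, lie in a space of finite dimension. Lemma 3 gives (b). □

We can now state the conditions on the true model.

ASSUMPTION 1 For almost every $x\in I^d$, each $\nabla\Phi_k(x)$ has at least three nonzero coordinates, and for $k\ne l$ the vectors $\nabla\Phi_k(x)$ and $\nabla\Phi_l(x)$ are linearly independent after any one coordinate is deleted.

ASSUMPTION 2 No $g_k$ is an exponential polynomial on an open interval in $\Phi_k(I^d)$.

Neither assumption limits $K$. For example, both hold for any $K$ and $d\ge3$ in the Lin-Supe model with positive weights, $\phi_k(x)=(e^{kx}-1)/(e^k-1)$, and logistic outer functions.

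DEFINITION 1 Let $R_k$ be the interior of $\Phi_k(I^d)$. The *concurvity space* $\mathcal N$ consists of all $(h_1,\ldots,h_K)$, with $h_k$ locally square integrable on $R_k$, such that $\sum_kh_k(\Phi_k)=0$ almost everywhere.

The name follows Buja, Hastie, and Tibshirani (1989). An element of $\mathcal N$ could not be detected even if the indices were known.

THEOREM 2 Let (1) satisfy Assumptions 1 and 2. Suppose that also $f=\sum_{l=1}^{\tilde K}\tilde g_l(\tilde\Phi_l)$ on $I^d$, with arbitrary continuous outer functions and arbitrary $C^1$ inner functions.

(a) We have $\tilde K\ge K$.

(b) If $\tilde K=K$, then after relabeling $\tilde\Phi_k=c_k\Phi_k+c_k'$ on $I^d$ with $c_k\ne0$, and the functions $h_k(t)=\tilde g_k(c_kt+c_k')-g_k(t)$ form an element of $\mathcal N$.

(c) If every $\phi_{j,k}'$ is positive on $I$, then for each $h\in\mathcal N$, each $h_k$ is an exponential polynomial on all of $R_k$.

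**Proof** Any box contains a smaller one throughout which the conditions of Assumption 1 hold. Apply Theorem 1 there to the difference of the two representations, once for each true term, shrinking the box each time. Assumption 2 excludes its alternative (b), and Assumption 1 prevents two true indices from matching each other. Hence every box contains a box on which

$$\tilde\Phi_{\pi(k)}=c_k\Phi_k+c_k',\qquad c_k\ne0,\quad k=1,\ldots,K, \tag{4}$$

for some injective map $\pi$. This proves (a).

For (b), fix a point $x^0$ in one such box and relabel so that $\pi$ is the identity there. Let $x\in I^d$ differ from $x^0$ only in coordinate $j$. The boxes in (4) have a dense union and there are finitely many permutations. So there is a permutation $\sigma$ such that $\nabla\tilde\Phi_{\sigma(k)}(x)$ and $\nabla\Phi_k(x)$ are dependent for all $k$.

Delete coordinate $j$ from these vectors. By additivity, what remains is the same at $x$ as at $x^0$. Assumption 1 then forces $\sigma(k)=k$, and the factor of proportionality must be $c_k$. Thus $\tilde\phi_{j,k}'(x_j)=c_k\phi_{j,k}'(x_j)$. Since $j$ and $x_j$ are arbitrary, (b) follows.

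For (c), fix $k$ and $t_0\in R_k$. In the open cube, the level set $\{\Phi_k=t_0\}$ is a graph over a nonempty open set of values of $(x_2,\ldots,x_d)$. By Assumption 1, it contains a point at which the gradients are pairwise independent. Near this point take $C^1$ coordinates $(t,z)$ with $t=\Phi_k$, so that $\nabla_z\Phi_l\ne0$ for $l\neq k$. If $\chi$ is a smooth probability density with small support, then for almost every $t$ near $t_0$,

$$h_k(t)=-\sum_{l\ne k}\int h_l(\Phi_l(t,z))\chi(z)\,dz .$$

Taking $\Phi_l$ as a variable of integration shows that the right side is continuous in $t$. So all the $h_k$ may be taken to be continuous.

By Theorem 1, each $h_l$ is then locally an exponential polynomial on a dense open set $O_l\subset R_l$. The maps $\Phi_l(t_0,\cdot)$ are open, so we can choose $z$ with $\Phi_l(t_0,z)\in O_l$ for every $l\ne k$. Near this point, $h_k(\Phi_k)$ is a finite sum of products of a function of $x_1$ and a function of the other regressors. Varying $x_1$ and using Lemma 3, we see that $h_k$ is an exponential polynomial near $t_0$. As $t_0$ is arbitrary, analytic continuation completes the proof. □

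In case (c), the outer functions are therefore identified up to additive constants unless the indices satisfy an exact identity in powers and exponentials.

Three features of these results cannot be removed.

*Exponential polynomials are true exceptions.* If $g$ is one, then $g(\Phi)$ is a finite sum of products $\prod_jv_j(x_j)$. Write each $v_j$ as the difference of $v_j+Ae^{\alpha_jx_j}$ and $Ae^{\alpha_jx_j}$, with $\alpha_j>0$ and $A$ large. Expanding expresses $g(\Phi)$ as a sum of terms $\pm\exp(\tilde\Phi)$ with gradients $\nabla\tilde\Phi$ close to the arbitrary positive vector $\alpha$. So $\Phi$ need not appear at all. Uniqueness can also fail with the number of terms held fixed, since $\Phi_1^2+\Phi_2^2$ is unchanged by a rotation of the two indices.

*Two regressors are not enough.* Let $u=3+x_1$ and $v=2-x_2$. The three indices $\Phi_1=u-v$, $\Phi_2=1/v-1/u$ and $\Phi_3=\log u-\log v$ have increasing inner functions and pairwise independent gradients. Yet

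$$\log\Phi_1+\log\Phi_2=\log(2\cosh\Phi_3-2).$$

Hence $\log\Phi_1+\arctan\Phi_3$ has a second representation with two terms, in which $\Phi_2$ replaces $\Phi_1$.

*Lipschitz inner functions are not enough.* By Theorem 2, for $d\ge3$ the rational function

$$\sum_{k=1}^{K}\frac1{1+kx_1+k^2x_2+\cdots+k^dx_d}$$

requires $K$ terms if the inner functions are $C^1$. This is so even though they may depend on the function and the outer functions need only be continuous. With Lipschitz inner functions, $2d+1$ terms always suffice. Taking $K=2d+2$ also gives an explicit function outside the Lin-Supe class.

## 3 Estimator

Identification alone gives no rate, because an injective map can have a badly behaved inverse. We first show that this does not happen here. Unless otherwise indicated, $\|\cdot\|$ is the $L_2$ norm for Lebesgue measure.

ASSUMPTION 3 We have $d\ge4$. Each $g_k$ is $C^1$, and each $\phi_{j,k}$ is $C^2$ with a positive derivative on $I$.

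Location and scale are fixed by the linear restrictions

$$\int_0^1\phi_{j,k}(s)\,ds=0,\qquad \sum_{j=1}^d\int_0^1(s-\tfrac12)\,\phi_{j,k}(s)\,ds=1. \tag{5}$$

Any nonconstant nondecreasing index can be normalized in this way. In the Lin-Supe model, the $j$th summand in the second restriction is then the weight $\lambda_{j,k}$.

All the indices attain their extremes at the same two corners of the cube, so we trim these corners. Choose interior points $\xi$ near $(0,\ldots,0)$ and $\xi'$ near $(1,\ldots,1)$ at which the gradients are pairwise independent. For small $\delta$, put

$$T_k=\big(\Phi_k(\xi)-\delta|\nabla\Phi_k(\xi)|,\ \Phi_k(\xi')+\delta|\nabla\Phi_k(\xi')|\big),$$

and let $\Omega$ be the set of $x\in(0,1)^d$ with $\Phi_k(x)\in T_k$ for all $k$.

Condition (2) holds for these intervals. Let $n_k$ and $n_k'$ be the unit gradients at $\xi$ and $\xi'$, and take $\beta>1$ close to one, as in Lemma 2. Every index increases along the segment from $\xi-\beta\delta n_k$ to $\xi'+\beta\delta n_k'$. On this segment $\Phi_k$ covers $\overline T_k$, while each other $\Phi_l$ stays in $T_l$.

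By moving $\xi$ and $\xi'$ toward the corners, we can make $T_k$ contain any given compact subset of $R_k$. We do so far enough that, for each $j$, every $\Phi_k$ maps the closed tube $\{x_j\in I,\ x_{-j}\in\overline Y\}$ into $T_k$. Here $x_{-j}$ denotes the other regressors, and $Y$ is a small box around $(\frac12,\ldots,\frac12)$.

LEMMA 4 Let the indices satisfy Assumptions 1 and 3. Let $G_1,\ldots,G_K$ be continuous functions satisfying Assumption 2. For $h_k\in L_2(T_k)$ and $\psi_{j,k}\in L_2(I)$, define on $\Omega$

$$L(h,\psi)=\sum_kh_k(\Phi_k)+\sum_{j,k}G_k(\Phi_k)\,\psi_{j,k}(x_j).$$

Then $\operatorname{dist}((h,\psi),\ker L)\le C\|L(h,\psi)\|$. Moreover, every element of $\ker L$ has $\psi_{j,k}=c_k\phi_{j,k}+c_{j,k}$ for some constants $c_k$ and $c_{j,k}$.

**Proof** *Step 1.* The functions $G_k(\Phi_k)$ are linearly independent on every box in every slice $\{x_j=s\}$. A dependence would be an identity in $d-1\ge3$ variables, and Assumptions 1 and 2 exclude both alternatives of Theorem 1.

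*Step 2.* Apply Lemma 1 to the functions $\Phi_k$, each with weight $1$, and the functions $x_j$, each with weight $(G_k(\Phi_k))_{k\le K}$. For $\Phi_k$, condition (i) follows from (2). For $x_j$, the Gram matrix of the weight over $Y$ is continuous in $x_j\in I$ and positive definite by Step 1, which again gives (i).

For (ii), only the pairs $\Phi_k,\Phi_l$ can have dependent gradients. A level set of $\Phi_k$ is a $C^1$ graph over $x_{-1}$, and the points of dependence project into a null set by Assumption 1. This proves the inequality.

*Step 3.* Suppose that $L(h,\psi)=0$. We show that the $\psi_{j,k}$ are $C^1$ by integrating the equation, a standard device for functional equations (Járai, 2005).

Fix $j$ and $s_0\in I$, and write $x=(s,z)$ with $s=x_j$. By Step 1 there are functions $\chi_1,\ldots,\chi_K$, each a product of smooth univariate functions and compactly supported in $Y$, such that the matrix

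$$A(s)=\Big[\int\chi_l(z)\,G_k(\Phi_k(s,z))\,dz\Big]_{l,k}$$

is invertible at $s_0$. Multiply the equation by $\chi_l$ and integrate over $z$. This gives $A(s)\,(\psi_{j,k}(s))_k=b(s)$ almost everywhere, where $b$ collects the other terms.

Each entry of $A$ or $b$ is a sum of integrals of the form

$$\int H(\phi_{j,k}(s)+t)\,\kappa(t)\,dt .$$

Here $H$ is $h_k$ or $G_k$, and $\kappa$ is, up to sign, the density of the image of $\chi_l\,dz$ or $\chi_l\psi_{i,k}(x_i)\,dz$, $i\ne j$, under the partial index $\Phi_k-\phi_{j,k}$. Thus $\kappa$ is a convolution of $d-1$ integrable functions with compact support. At least one factor does not involve $\psi$, and that factor is $C^1$ by Assumption 3. So $\kappa$ is $C^1$. It follows that $A$, $b$, and hence the $\psi_{j,k}$, are $C^1$ near $s_0$.

*Step 4.* We claim that for each $k$ and each $x\in\Omega$, the ratio $\psi_{j,k}'(x_j)/\phi_{j,k}'(x_j)$ is the same for all $j$. If not, relabel so that the ratios for $k=1$ and $j=2,3$ differ throughout some box in $\Omega$. Write $x=(s,z)$ with $s=x_1$, and

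$$\Phi_k=\phi_{1,k}(s)+\Psi_k(z),\qquad \sum_j\psi_{j,k}(x_j)=\psi_{1,k}(s)+V_k(z).$$

Shrink the box so that the $\nabla\Psi_k$ are pairwise independent and, for each $k$, the vectors $\nabla V_k$ and $\nabla\Psi_k$ are dependent everywhere or nowhere. In the first case $V_k$ is locally a function of $\Psi_k$, and we put $p_k=1$. In the second case, which includes $k=1$, we put $p_k=(1,V_k)$. These two coordinates are independent on every open piece of a level set of $\Psi_k$.

For almost every $s$, the equation now reads $\sum_kp_k\cdot H_{k,s}(\Psi_k)=0$, and the second coordinate of $H_{1,s}$ is $G_1(\phi_{1,1}(s)+\cdot)$. Neither $p_k$ nor $\Psi_k$ depends on $s$. By Lemma 2, these translates of $G_1$, restricted to some interval, lie in one space of finite dimension. This holds for almost every $s$, and by continuity for every $s$. Lemma 3 now contradicts Assumption 2, and the claim is proved.

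Finally, $\Omega$ contains the $d$ open segments through the center of the cube parallel to the axes. Applying the claim along them shows that the ratios all equal one constant $c_k$. □

Let $\theta$ denote the list of outer and inner functions, and let $f_\theta$ be the function (1). The outer functions are taken to be defined on a fixed compact interval $J$ that contains the ranges of all the indices considered.

THEOREM 3 Let $\Theta$ be a set of parameters with $K$ terms that satisfy (5), and suppose that $\Theta$ is compact in the $C^1$ norm. Let $\theta\in\Theta$ satisfy Assumptions 1–3. Then there is a constant $C$ such that every $\tilde\theta\in\Theta$, after relabeling of its terms, satisfies

$$\sum_{j,k}\|\tilde\phi_{j,k}-\phi_{j,k}\|\le C\,\|f_{\tilde\theta}-f_\theta\|. \tag{6}$$

For any compact intervals $E_k\subset R_k$ there is also a constant $C_E$ such that, with the same labels,

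$$\inf_{h\in\mathcal N}\ \sum_k\|\tilde g_k-g_k-h_k\|_{L_2(E_k)}\le C_E\,\|f_{\tilde\theta}-f_\theta\|. \tag{7}$$

Note that Assumptions 1–3 are not imposed on $\tilde\theta$.

**Proof** If (6) fails, there are $\theta^n\in\Theta$ for which its left side exceeds $n\|f_{\theta^n}-f_\theta\|$ under every labeling. The left side is bounded, so a subsequence converges in $C^1$ to a parameter $\theta^\infty$ that represents $f_\theta$. By Theorem 2 and (5), after relabeling, $\theta^\infty$ has the same inner functions as $\theta$, and each $g_k^\infty-g_k$ is an exponential polynomial on $R_k$. Hence the functions $G_k=(g_k^\infty)'$ satisfy Assumption 2, and we may form the operator $L$ of Lemma 4.

Put $h^n=g^n-g^\infty$ and $\psi^n=\phi^n-\phi$. By the mean value theorem and convergence in $C^1$, we have in $L_2(\Omega)$

$$f_{\theta^n}-f_\theta=\sum_kh_k^n(\Phi_k)+\sum_k\big[g_k^n(\Phi_k^n)-g_k^n(\Phi_k)\big]=L(h^n,\psi^n)+o(\|\psi^n\|).$$

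By Lemma 4, $\psi^n$ is within $C\|L(h^n,\psi^n)\|$ of some array $(c_k\phi_{j,k}+c_{j,k})$. The functionals in (5) are continuous on $L_2$ and vanish at $\psi^n$. So the constants $c_k$ and $c_{j,k}$ are also $O(\|L(h^n,\psi^n)\|)$. Therefore

$$\|\psi^n\|\le C\|f_{\theta^n}-f_\theta\|+o(\|\psi^n\|),$$

which contradicts the choice of $\theta^n$. This proves (6).

The $\tilde g_k$ are uniformly Lipschitz, so (6) implies

$$\Big\|\sum_k(\tilde g_k-g_k)(\Phi_k)\Big\|\le C\|f_{\tilde\theta}-f_\theta\|. \tag{8}$$

Take trimmed sets $\Omega_1\subset\Omega_2\subset\cdots$ whose intervals contain the $E_k$ and increase to the $R_k$. Let $\mathcal N_m$ be the space of relations $\sum_kh_k(\Phi_k)=0$ on $\Omega_m$. It has finite dimension by Lemma 1.

For fixed $m$, the restrictions of $\mathcal N_{m'}$ to $\Omega_m$ decrease with $m'$, so they are eventually equal to some space $\mathcal N_m^*$. Restriction maps $\mathcal N_{m+1}^*$ onto $\mathcal N_m^*$. Hence every element of $\mathcal N_1^*$ extends to an element of $\mathcal N$. Choose $m'$ so that $\mathcal N_{m'}$ restricts to $\mathcal N_1^*$. Lemma 1 on $\Omega_{m'}$, combined with (8), gives (7). □

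Thus any estimator with values in $\Theta$ passes its $L_2$ rate for $f$ on to the terms. This applies to Coppejans' estimator, including its weights $\lambda_{j,k}$, when it uses the true number of terms and fixed bounds are placed on the second derivatives of its splines.

Theorem 3 also lets us dispense with global optimization and with knowledge of $K$.

ASSUMPTION 4 The observations are iid. The density of $x$ is bounded above and away from zero on $I^d$. Given $x$, the error has mean zero and is sub-Gaussian, uniformly in $x$. The true parameter $\theta$ satisfies (5), all its functions are $C^q$ with $q=2$ or $3$, and $K\le\bar K$ for a known $\bar K$, such as $2d+1$.

Fix a bound $M$ and let $J=[-dM,dM]$. Put $\gamma_n=n^{-q/(2q+1)}$ and $r=\lceil n^{1/(2q+1)}\rceil$.

DEFINITION 2 The sieve $\mathcal S_{K'}$ consists of the parameters with $K'$ terms that satisfy (5), whose functions are cubic splines with $r$ uniform interior knots, and for which the B-spline coefficients of all derivatives of orders $0,\ldots,q$ lie in $[-M,M]$.

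Fix once and for all a list of all pairs $(\theta^c,\rho)$, where the *center* $\theta^c$ has at most $\bar K$ terms, its functions are polynomials with rational coefficients, and $\rho\in\{1/2,1/4,\ldots\}$. Carry out the first two steps below for each of the first $\lceil\log n\rceil$ pairs.

**Step 1** Let $K'$ be the number of terms in $\theta^c$, and put $a_k(x)=(g_k^c)'(\Phi_k^c(x))$. Let $D$ be the set of members of $\mathcal S_{K'}$ whose values and first derivatives at the knots are within $\rho$ of those of $\theta^c$. If $D$ is empty, discard the pair. Otherwise choose any $\theta_0\in D$.

**Step 2** For $t=0,\ldots,\lceil\log_2n\rceil$, let $\theta_{t+1}$ minimize $\sum_i[y_i-m_{\tilde\theta,\theta_t}(x_i)]^2$ over $\tilde\theta\in D$, where

$$m_{\tilde\theta,\bar\theta}=\sum_k\big\{\tilde g_k(\bar\Phi_k)+a_k\,(\tilde\Phi_k-\bar\Phi_k)\big\}.$$

Keep the last iterate.

**Step 3** Among the iterates kept, let $\hat\theta$ minimize $n^{-1}\sum_i[y_i-f_{\tilde\theta}(x_i)]^2+K'/\log n$. Let $\hat K$ be its number of terms.

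The set $D$ is a polyhedron, and $m_{\tilde\theta,\bar\theta}$ is affine in $\tilde\theta$. So the procedure consists of $O((\log n)^2)$ convex quadratic programs, each with $O(r)$ variables and $O(r)$ linear constraints.

THEOREM 4 Suppose that Assumptions 1–4 hold and that $M$ is sufficiently large, depending on $\theta$. Then $P(\hat K=K)\to1$ and $\|f_{\hat\theta}-f\|=O_P(\gamma_n)$. After relabeling, for any compact intervals $E_k\subset R_k$,

$$\sum_{j,k}\|\hat\phi_{j,k}-\phi_{j,k}\|+\inf_{h\in\mathcal N}\sum_k\|\hat g_k-g_k-h_k\|_{L_2(E_k)}=O_P\big(n^{-q/(2q+1)}\big).$$

**Proof** Let $\Theta_{K'}$ be the set of parameters with $K'$ terms that satisfy (5) and whose weak derivatives through order $q$ are bounded by $M$. It contains $\mathcal S_{K'}$ and is compact in $C^1$. Extend the true outer functions to the line with bounded $C^q$ norms. For large $M$, we have $\theta\in\Theta_K$, and the true indices take values in the interior of $J$.

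Spline quasi-interpolation (Schumaker, 1981, Chapter 6), followed by the normalization (5), gives a $\theta^*\in\mathcal S_K$ that is within $O(\gamma_n)$ of $\theta$ in the uniform norm and tends to $\theta$ in $C^1$.

Fix a small $\rho$, to be chosen below, and a center with $K$ terms within $\rho/2$ of $\theta$ in $C^1$. For large $n$ this pair is among those used, $\theta^*\in D$, and all of $D$ is within $2\rho$ of the center in $C^1$. Since the $\tilde g_k'$ are Lipschitz with constant $M$, the mean value theorem gives

$$|m_{\tilde\theta,\bar\theta}-f_{\tilde\theta}|\le C\rho\sum_k|\tilde\Phi_k-\bar\Phi_k|,\qquad \tilde\theta,\bar\theta\in D. \tag{9}$$

Here and below, $C$ does not depend on $\rho$ or on the center.

Let $\mathcal M$ consist of the functions $f_{\tilde\theta}$ with $\tilde\theta\in\bigcup_{K'\le\bar K}\Theta_{K'}$, together with the functions $m_{\tilde\theta,\bar\theta}$ for this one center and $\tilde\theta,\bar\theta\in\Theta_K$. This class is uniformly bounded, and its metric entropy in the uniform norm is $O(\varepsilon^{-1/q})$. Write $\|\cdot\|_n$ and $\|\cdot\|_P$ for the empirical and population $L_2$ norms.

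For such a class, van de Geer (2000, Lemmas 5.16 and 8.4) gives the following. For each $\eta>0$ there is a constant $A$ such that, for large $n$ and with probability at least $1-\eta$, all $m\in\mathcal M$ satisfy

$$\|m-f\|_n\le2\|m-f\|_P+A\gamma_n,\qquad \|m-f\|_P\le2\|m-f\|_n+A\gamma_n,$$

$$\Big|\frac1n\sum_i\epsilon_i\,(m-f)(x_i)\Big|\le A\gamma_n\big(\|m-f\|_n+\gamma_n\big).$$

We work on this event and allow $A$ to increase from line to line. Let $Q(m)$ be the mean squared residual of $m$ minus that of $f$. The three bounds give

$$C^{-1}\|m-f\|^2-A\gamma_n^2\le Q(m)\le C\|m-f\|^2+A\gamma_n^2, \tag{10}$$

where $C$ does not depend on $\eta$.

Let $e_t$ be the left side of (6) at $\theta_t$, without relabeling. By the definition of $\theta_{t+1}$, we have $Q(m_{\theta_{t+1},\theta_t})\le Q(m_{\theta^*,\theta_t})$. From (9) and (10),

$$\|m_{\theta_{t+1},\theta_t}-f\|\le C\|m_{\theta^*,\theta_t}-f\|+A\gamma_n\le C\rho\,e_t+A\gamma_n .$$

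Using (9) once more,

$$\|f_{\theta_{t+1}}-f\|\le C\rho\,(e_t+e_{t+1})+A\gamma_n. \tag{11}$$

The true indices are distinct, so for small $\rho$ the given labeling minimizes the left side of (6) on $D$. Theorem 3 then yields $e_{t+1}\le C\rho(e_t+e_{t+1})+A\gamma_n$. Choose $\rho$ so that $C\rho\le1/3$. Then

$$e_{t+1}\le e_t/2+A\gamma_n .$$

Hence the last two values of $e_t$ are at most $A\gamma_n$. By (11) and (10), the iterate kept from this pair has $Q\le A\gamma_n^2$.

It remains to consider Step 3. Every candidate has $Q\ge-A\gamma_n^2$, so for large $n$ the penalty rules out those with more than $K$ terms. For $K'<K$, Theorem 2(a) and compactness put $f$ at a positive distance from $\{f_{\tilde\theta}:\tilde\theta\in\Theta_{K'}\}$. By (10), those candidates are ruled out as well. So $\hat K=K$ and $Q(f_{\hat\theta})\le A\gamma_n^2$. Now (10) gives the rate for $f_{\hat\theta}$, and Theorem 3 gives the rate for its terms. □

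This is Stone's (1982) optimal rate for a single function of one variable. The exponent depends on neither $d$ nor $K$.

## 4 Conclusion

Under Assumptions 1 and 2, a smooth Kolmogorov superposition determines its own terms, up to normalization and concurvity, whatever their number. Under Assumptions 3 and 4 as well, the terms can be estimated at the one-dimensional rate by a short sequence of convex programs. The fitted indices of a Lin-Supe model can then be read as estimates of features of the population.

The results have limits. The constants depend on the true model and must deteriorate as two indices merge or a term vanishes, so Theorem 4 is not uniform over the Lin-Supe class. The sample size at which the list first reaches a good center may be very large. In practice one would supply centers from preliminary fits, and we have not studied performance in finite samples.

Assumption 2 excludes true outer functions that are sinusoids or piecewise polynomials, although the fitted functions may be splines. Identification in those cases would need further conditions on the inner functions.

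Finally, the restriction $d\ge4$ enters only in Step 1 of Lemma 4. For $d=3$, Theorems 3 and 4 hold if the linear independence proved there is assumed instead, for $G_k=g_k'+h_k'$ and every $h\in\mathcal N$.
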